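\documentclass[12pt,reqno]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\toP}{\stackrel{\mathbf{P}}{\to}}
\newcommand{\tolaw}{\stackrel{law}{\to}}

\begin{document}

\begin{center}
{\Large\bf Comparing the classical and weighted-Gini betas without independence: tightness of sample means suffices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent
\textbf{Abstract.}
The gap between the classical and weighted-Gini betas measures the disagreement between the capital asset pricing model and its insurance analogue. Gribkova and Zitikis (2017) proved that its empirical version is asymptotically normal when the observations are independent. We remove independence and put no dependence model in its place. If the normalized sample mean of each $p$-integrable function of the data is bounded in probability, then the estimator is asymptotically equivalent to one explicit sample mean. The weight function may have jumps and be unbounded, the regression function need not have bounded variation, and the empirical process need not converge. As consequences, we obtain asymptotic normality and validity of the block bootstrap for strongly mixing returns. We prove that the required mixing rate is the best possible for every admissible weight function.

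\section{Introduction}

Let $X$ be the return on an asset and $Y$ the return on the market. The capital asset pricing model and the weighted insurance pricing model (Furman and Zitikis, 2017) measure the exposure of $X$ to $Y$ by
\[
\beta=\frac{\Cov[X,Y]}{\Var[Y]}
\qquad\text{and}\qquad
\beta_G=\frac{\Cov[X,w\circ F_Y(Y)]}{\Cov[Y,w\circ F_Y(Y)]},
\]
respectively. Here $F_Y$ is the cumulative distribution function (cdf) of $Y$, and $w:(0,1)\to\mathbb{R}$ is a weight function. A useful theory has to allow for jumps, as in the conditional-tail-expectation weight $w_{\mathrm{CTE}}(t)=\one\{t>\nu\}$. It also has to allow for poles, as in the proportional-hazards weight $w_{\mathrm{PHT}}(t)=\nu(1-t)^{\nu-1}$ with $\nu<1$.

The main theorem of Gribkova and Zitikis (2017, Theorem~2.3) states that the empirical version of $\Delta=\beta_G-\beta$ is asymptotically normal for independent observations. Related results for capital allocations, again under independence, are due to Gribkova and Zitikis (2019) and Gribkova et al.\ (2022). The proof of the 2017 theorem follows Yang (1981) and rests on the conditional independence of concomitants (Bhattacharya, 1974). Returns are time series, however, and for them this property is generally lost.

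The literature on dependent data mostly takes one of two routes. The first is to fix a model of weak dependence, as Mehra and Rao (1975) do for $L$-statistics and Chu et al.\ (2013) do for functionals of concomitants. The second is to start from a functional hypothesis on the empirical cdf. Thus Beutner and Z\"ahle (2010) use weak convergence of the weighted empirical process; for recent work on such processes under mixing, see arXiv:2612.26461. Closest in spirit to the present paper is the design-free theory of Gribkova et al.\ (2025). It treats integrated quantiles, which correspond to the case $X=Y$, and assumes a rate of uniform convergence of the empirical cdf.

We show that a scalar hypothesis is enough, even for concomitants and unbounded weights: sample means need to be bounded in probability at the given rate, one function at a time. The uniformity that the proof needs then follows from the factorization theorem of Nikishin (1970).

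Section~\ref{s2} states the results and compares them with the theorem of Gribkova and Zitikis (2017). Section~\ref{s3} contains the proofs, and Section~\ref{s4} is a summary. We write $\tau(t)=\min\{t,1-t\}$ and denote the length of an interval $I$ by $|I|$. The letter $c$ stands for finite constants, not necessarily the same at each occurrence.

\section{Main results}
\label{s2}

Throughout, $F_Y$ is continuous, so that $U=F_Y(Y)$ is uniform, and $\one_I$ is short for $\one\{U\in I\}$. The function $w$ has bounded variation on compact subintervals of $(0,1)$ and is left-continuous outside a finite set. We denote by $\dd w$ the measure generated by its left-continuous version and by $|\dd w|$ the total variation measure. Put $z_0=\E[w(U)]$, $B=\Cov[Y,w(U)]$ and $D=\Var[Y]$. The conditions below make these quantities finite, and we assume $B\ne0$.

The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are random pairs, each distributed as $(X,Y)$. \emph{Their joint law is arbitrary and may change with $n$.} For a measurable function $V$ of $(X,Y)$, let $V_k$ be its value at $(X_k,Y_k)$, and set
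\[
\E_n[V]=\frac1n\sum_{k=1}^nV_k,\qquad \G_n[V]=r_n\big(\E_n[V]-\E[V]\big),
\]
where $0<r_n\le n^{1/2}$ and $r_n\to\infty$. The space of such $V$ with a finite $p$th moment is denoted by $L_p$.

Arrange the observations in increasing order of the $Y_k$, breaking ties by any measurable rule, and let $V_{[k:n]}$ be the value of $V$ at the $k$th of them. With $w_{k,n}=w(k/(n+1))$, the estimator is
\[
\widehat\Delta_n=\widehat\beta_{G,n}-\widehat\beta_n
=\frac{\sum_{k}(X_{[k:n]}-\overline X)\,w_{k,n}}{\sum_{k}(Y_{[k:n]}-\overline Y)\,w_{k,n}}
-\frac{\sum_k(X_k-\overline X)(Y_k-\overline Y)}{\sum_k(Y_k-\overline Y)^2}.
\]
This is the estimator of Gribkova and Zitikis (2017), written in their concomitant form.

The assumptions on $(X,Y)$ and $w$ involve a norm. Given $2\le p<\infty$ and a non-increasing probability density $\omega$ on $(0,1)$, let
\begin{equation}\label{norm}
N(V)=\Big(\int_0^1Q_V^p(u)\,\omega(u)\,\dd u\Big)^{1/p},\qquad
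\varphi(t)=\Big(\int_0^t\omega(u)\,\dd u\Big)^{1/p},
\end{equation}
where $Q_V(u)=\inf\{x\ge0:\PP(|V|>x)\le u\}$. The main case is $\omega\equiv1$, in which $N(V)=\|V\|_p$ and $\varphi(t)=t^{1/p}$. Other densities are needed only in Theorem~\ref{t2}(b). Let
\[
S=1+|X|+|Y|,\qquad \eta=Y-\E[Y],
\]
and introduce the residuals $e=X-\E[X]-\beta\eta$ and $e_G=X-\E[X]-\beta_G\eta$. We measure the size of $S$ at the level $t\in(0,1)$ by
\[
m(t)=\max\bigg\{\sup_{I}\frac{\E[S\one_I]}{|I|},\ \sup_{J}\frac{N(S\one_J)}{\varphi(|J|)}\bigg\}\ge1 .
\]
Here $I$ runs over the non-degenerate subintervals of $(0,1)$ containing $t$, and $J$ runs over those of them that have $0$ or $1$ as an endpoint.

\medskip\noindent
\textbf{Condition $\mathrm C(N)$.}
\begin{enumerate}[{\rm (i)}]
\item $N(S)<\infty$ and $\int_0^1m(t)\,\varphi(\tau(t))\,|\dd w|(t)<\infty$.
\item The functions $t\mapsto\E[X\one_{(0,t]}]$ and $t\mapsto\E[Y\one_{(0,t]}]$ are differentiable $|\dd w|$-almost everywhere.
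\item $N(e\eta)<\infty$.
\end{enumerate}
We write $\mathrm C(L_p)$ when $N$ is the $L_p$-norm. Item (ii) is automatic when $w$ is locally absolutely continuous, and Proposition~\ref{p1} below gives simple tests for (i). With $H(t)=(\dd/\dd t)\,\E[e_G\one_{(0,t]}]$, define
\[
\psi=\frac1B\bigg\{e_G\big(w(U)-z_0\big)+\int_0^1\big(\one\{U\le t\}-t\big)H(t)\,\dd w(t)\bigg\}-\frac{e\eta}{D}.
\]

\begin{theorem}\label{t1}
Let Condition $\mathrm C(L_p)$ hold for some $2\le p<\infty$, and suppose that
\begin{equation}\label{tight}
\G_n[V]=O_{\PP}(1)\quad\text{for each fixed } V\in L_p .
\end{equation}
Then $\psi\in L_p$, $\E[\psi]=0$, and
\begin{equation}\label{expansion}
r_n(\widehat\Delta_n-\Delta)=\frac{r_n}{n}\sum_{k=1}^n\psi_k+o_{\PP}(1).
\end{equation}
In particular, if the sample means of all $V\in L_p$ satisfy the central limit theorem, then so does $\widehat\Delta_n$.
\end{theorem}

\begin{proposition}\label{p1}
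Let $w$ be continuously differentiable outside a finite set. Suppose that $\E[X\mid U=t]$ and $F_Y^{-1}(t)$ are continuous at the jumps of $w$ and that $\E[S\mid U=t]$ is bounded near them. Then items {\rm(i)} and {\rm(ii)} hold in each of the following cases:
\begin{enumerate}[{\rm (a)}]
\item $w'$ is bounded and $N(S)<\infty$;
\item $N$ is the $L_p$-norm, $\tau|w'|\le c\,\tau^{-b/2}$ for some $b\ge0$, and $S\,\tau(U)^{-\gamma}\in L_p$ for some $\gamma>b/2$.
\end{enumerate}
\end{proposition}

We first recover Theorem~2.3 of Gribkova and Zitikis (2017). That theorem assumes the smoothness and continuity in Proposition~\ref{p1} and the bound on $w'$ in case (b), with $b<1$. With $q_0=\max\{4,2/(1-b)\}$, it also assumes a moment of $Y$ of order above $q_0$ and the bound $\Var[X\mid U=t]\le c\,\tau(t)^{-2/q_0+\epsilon}$. Its limiting variance is expressed through $H_1(t)=\E[e_G\mid U=t]$ and $H_2(t)=\E[e\eta\mid U=t]$, which must have locally bounded variation.

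A growth restriction on these two functions is implicit there. Indeed, for uniform $Y$ and $X=Y^{-2/3}$ the listed assumptions hold, yet $\int H_2^2=\infty$. The proof appeals to Shorack (1972), whose hypotheses give $|H_1|\le c\,\tau^{-(1-b)/2+\delta}$ for some $\delta>0$, and $\int H_2^2<\infty$. Together, all these bounds yield $\E[S^2\mid U=t]\le c\,\tau(t)^{b-1+\delta'}$ for some $\delta'>0$, and
\[
\E[e^2\eta^2]=\int_0^1H_2^2(t)\,\dd t+\E\big[\eta^2\,\Var[X\mid U]\big]<\infty .
\]
Hence $\mathrm C(L_2)$ holds. For independent pairs, Theorem~\ref{t1} gives the limit $\mathcal N(0,\E[\psi^2])$, and the two variance components of the 2017 theorem are $\E[\Var[\psi\mid Y]]$ and $\Var[\E[\psi\mid Y]]$.

Even under independence, we no longer need bounded variation of the regression function, and a fourth moment of $Y$ may be absent. For instance, in the model $X=\beta Y+\epsilon$ with $\epsilon$ independent of $Y$, two moments suffice in case (a). We do not claim that item (i) is necessary. Nor do we treat the H\"older weights of unbounded variation that Gribkova and Zitikis (2019) allow for independent data.

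We turn to strictly stationary sequences $(X_k,Y_k)_{k\in\mathbb Z}$. For $k\ge1$, the strong mixing coefficient $\alpha(k)$ is the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over events $A$ determined by the times $\le0$ and $A'$ determined by the times $\ge k$. We set $\alpha(0)=1$. When $\sum\alpha(k)<\infty$, let $N_\alpha$ be the norm \eqref{norm} with $p=2$ and with $\omega(u)$ proportional to $\sum_{k\ge0}\one\{u<\alpha(k)\}$.

To obtain critical values, choose integers $l=l_n\to\infty$ with $l/n\to0$, and form the first $j=\lfloor n/l\rfloor$ consecutive disjoint blocks of $l$ observations (cf.\ Carlstein, 1986). Draw $j$ blocks from them with replacement, and let $\widehat\Delta_n^*$ be the estimator computed from the $jl$ resulting pairs.

\begin{theorem}\label{t2}
Let the sequence be strictly stationary, and suppose that either
\begin{enumerate}[{\rm (a)}]
\item $\mathrm C(L_p)$ holds for some $2<p<\infty$, and $\sum_k k^{2/(p-2)}\alpha(k)<\infty$; or
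\item $\sum_k\alpha(k)<\infty$, and $\mathrm C(N_\alpha)$ holds.
\end{enumerate}
Then $\sigma^2=\sum_{k\in\mathbb Z}\E[\psi_0\psi_k]$ converges absolutely, and
\[
n^{1/2}(\widehat\Delta_n-\Delta)\tolaw\mathcal N(0,\sigma^2).
\]
Moreover, the law of $n^{1/2}(\widehat\Delta_n^*-\widehat\Delta_n)$ given the data converges weakly to $\mathcal N(0,\sigma^2)$ in probability.
\end{theorem}

Bootstrap confidence intervals and tests therefore have the correct asymptotic level whenever $\sigma>0$. In the setting of Proposition~\ref{p1}(a), which includes $w_{\mathrm{CTE}}$, part (b) asks only that
\begin{equation}\label{dmr}
\sum_{k\ge0}\int_0^{\alpha(k)}Q_V^2(u)\,\dd u<\infty
\end{equation}
for $V=S$ and $V=e\eta$. This is the condition of Doukhan et al.\ (1994) for ordinary sample means, so ranking the data costs nothing in the mixing rate. For bounded returns it reduces to $\sum\alpha(k)<\infty$. For $w_{\mathrm{PHT}}$ with $\nu<1$, H\"older's inequality and Proposition~\ref{p1}(b) give $\mathrm C(L_p)$ when $X$ and $Y$ have moments of an order $s\ge2p$ with $1/s+1-\nu<1/p$.

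The next theorem is a converse. It shows that $\widehat\Delta_n$ can inherit any failure of tightness of a sample mean, and that the mixing rate in Theorem~\ref{t2}(a) is exact. Let $\kappa=(w(U)-z_0)/B-\eta/D$. Since $\Delta=\E[X\kappa]$, there is nothing to estimate if $\kappa=0$ almost surely.

\begin{theorem}\label{t3}
Let $2\le p<\infty$. Fix any $w$ and $F_Y$ such that the pair $(0,Y)$ satisfies $\mathrm C(L_p)$ and $\PP(\kappa\ne0)>0$. Choose a continuous function $f$ on $[0,1]$ with $\E[f(U)\kappa]=1$.
\begin{enumerate}[{\rm (a)}]
\item Let $\xi_1,\dots,\xi_n$ be arbitrarily dependent copies of a centered variable $\xi$ with $\E[|\xi|^p]<\infty$. Let $Y_1,\dots,Y_n$ be independent of each other and of the $\xi_k$, and put $X_k=\xi_kf(U_k)$. Then $\mathrm C(L_p)$ holds, $\Delta=0$, and
\[
\widehat\Delta_n=\big(1+o_{\PP}(1)\big)\,\overline\xi+O_{\PP}(n^{-1/2}).
\]
\item Let $p>2$, and let $1\ge a_k\downarrow0$ satisfy $\sum_kk^{2/(p-2)}a_k=\infty$. Then there is a strictly stationary sequence with the given $F_Y$ such that $\mathrm C(L_p)$ holds, $\alpha(k)\le a_k$ for all $k\ge1$, and $n^{1/2}|\widehat\Delta_n-\Delta|\toP\infty$.
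\end{enumerate}
\end{theorem}

We end the section with two examples that go beyond Theorem~\ref{t2}.

The first concerns long memory. Let $(X_k,Y_k)$ be a fixed function of $(\zeta_k,\epsilon_k)$. Here $(\zeta_k)$ is a stationary standard Gaussian sequence with correlations $\rho(k)\sim k^{-d}$, $0<d<1$, and $(\epsilon_k)$ is an i.i.d.\ sequence independent of it. For $k\ne0$, the Hermite expansion gives $\Cov[V_0,V_k]=\sum_{i\ge1}v_i^2\rho(k)^i$, where $\sum v_i^2\le\Var[V]$ and $v_1=\E[V_0\zeta_0]$. Thus \eqref{tight} holds with $p=2$ and $r_n=n^{d/2}$, and $\G_n[V]=v_1r_n\overline\zeta+o_{\PP}(1)$. Under $\mathrm C(L_2)$ we obtain
\[
n^{d/2}(\widehat\Delta_n-\Delta)\tolaw\mathcal N\Big(0,\frac{2(\E[\psi_0\zeta_0])^2}{(1-d)(2-d)}\Big).
\]

In the second example the empirical process does not converge. Let $X$ be a function of $Y$, and let $T,Y_1',\dots,Y_n'$ be independent and uniform on $(0,1)$. Cut $(0,1)$ into $\lceil n^{1/2}\rceil$ equal cells. Set $Y_k=T$ if $Y_k'$ is in the cell of $T$, and $Y_k=Y_k'$ otherwise; each $Y_k$ is then uniform. For integrable $f$ with cellwise average $f_n$, we have
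\[
\E\Big|n^{-1/2}\sum_{k}\big(f(Y_k)-f(Y_k')\big)\Big|\le2\|f-f_n\|_1\to0 .
\]
So every $V\in L_2$ obeys the same central limit theorem as under independence, and Theorem~\ref{t1} applies under $\mathrm C(L_2)$. Yet the empirical process has a jump at $T$ whose size tends to $1$, and it cannot converge to the Brownian bridge.

\section{Proofs}
\label{s3}

We begin with three properties of the Lorentz norm \eqref{norm}.

By the Hardy--Littlewood rearrangement theorem, $N(V)$ is the supremum of $(\E[|V|^pZ])^{1/p}$ over all $Z$ distributed as $\omega(U)$. Hence $N$ is a monotone norm with $N(1)=1$, and it satisfies Minkowski's integral inequality. Clearly $N(\one_I)=\varphi(|I|)$. If $N(V)<\infty$, then $N(V\one_I)\to0$ as $|I|\to0$, because $Q_{V\one_I}$ is at most $Q_V$ and vanishes beyond $|I|$.

Next, $\varphi^2$ is concave because $\varphi^p$ is concave and $p\ge2$. Therefore
\begin{equation}\label{concave}
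\varphi^2(t)/t\ \text{ is non-increasing},\qquad \varphi^2(t)\ge t .
\end{equation}

Finally, $Q_V^p$ and $\omega$ are both non-increasing, so Chebyshev's integral inequality gives $t^{-1}\int_0^tQ_V^p\le N^p(V)/\varphi^p(t)$. Consequently $\|V\|_p\le N(V)$, and
\begin{equation}\label{rearr}
\int_0^tQ_V(u)\,\dd u\le\frac{t\,N(V)}{\varphi(t)} .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

We derive \eqref{expansion} for any norm \eqref{norm} from $\mathrm C(N)$ and the following weak-type bound.

\medskip\noindent
\textbf{Condition $\mathrm W(N)$.} For every $\varepsilon>0$ there are $K<\infty$ and events $A_n$ with $\PP(A_n)\ge1-\varepsilon$ such that, for all $n$, all $x>0$, and all $V$ with $N(V)<\infty$,
\[
\PP\big(A_n\cap\{|\G_n[V]|>x\}\big)\le K\,N^2(V)/x^2 .
\]
The point is that $A_n$ does not depend on $V$.

\subsubsection{From tightness to a weak-type bound}

The next lemma is the theorem of Nikishin (1970), made uniform in $n$ by Baire's theorem. The argument is classical (see Garc\'ia-Cuerva and Rubio de Francia, 1985, Chapter~VI). We include it to verify the uniformity.

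\begin{lemma}\label{l1}
Assumption \eqref{tight} implies $\mathrm W(N)$ for the $L_p$-norm.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. Each $\G_n$ is a bounded linear map from $L_p$ into the integrable random variables. Hence the sets
\[
\big\{V\in L_p:\ \textstyle\sup_n\PP(|\G_n[V]|>i)\le\varepsilon\big\},\qquad i=1,2,\dots,
\]
are closed. By \eqref{tight} they cover $L_p$, so one of them contains a ball. Taking differences and rescaling, we find $c$ such that
\begin{equation}\label{baire}
\PP\big(|\G_n[V]|>c\|V\|_p\big)\le2\varepsilon\quad\text{for all $n$ and all $V\in L_p$}.
\end{equation}

Take finitely many $V^{(i)}$ with $\sum_i\|V^{(i)}\|_p^2\le1$, and let $V^{s}=\sum_is_iV^{(i)}$, where the $s_i$ are independent random signs, independent of the data. Since $p\ge2$, the inequalities of Khintchine and Minkowski bound the average of $\|V^s\|_p$ over the signs by a constant $c_p$. With $\lambda=c\,c_p/\varepsilon$, Markov's inequality and \eqref{baire} give $\PP(|\G_n[V^s]|>\lambda)\le3\varepsilon$. For any real $x_i$, we have $|\sum s_ix_i|\ge\max|x_i|$ with probability at least $1/2$, as is seen by flipping the sign of a largest term. Therefore
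\begin{equation}\label{maxi}
\PP\Big(\max_i|\G_n[V^{(i)}]|>\lambda\Big)\le6\varepsilon .
\end{equation}

Now fix $n$. Call an event $A$ of positive probability \emph{bad} if some $V$ satisfies $\|V\|_p^2\le\PP(A)$ and $|\G_n[V]|>\lambda$ almost surely on $A$. Take a maximal family of disjoint bad events. It is countable, and by \eqref{maxi} its union has probability at most $6\varepsilon$. Let $A_n$ be the complement of this union. If $A_n\cap\{|\G_n[V]|>x\}$ had probability greater than $\lambda^2\|V\|_p^2/x^2$, then the variable $\lambda V/x$ would show that it is bad, contrary to maximality. This gives $\mathrm W(N)$ with $6\varepsilon$ in place of $\varepsilon$ and with $K=\lambda^2$.
\end{proof}

\subsubsection{Linearization}
\label{linear}

Under $\mathrm W(N)$, we have $\G_n[V]=O_{\PP}(1)$ if $N(V)<\infty$, and $\G_n[V^{(n)}]\toP0$ if $N(V^{(n)})\to0$. In particular, $\E_n[V]\toP\E[V]$ for bounded $V$. Since the pairs are identically distributed, truncation extends this law of large numbers to all integrable $V$. Define
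\[
T_n(V)=\frac1n\sum_{k=1}^nV_{[k:n]}w_{k,n}.
\]

\begin{theorem}\label{t4}
Assume $\mathrm W(N)$ and items {\rm(i)} and {\rm(ii)} of $\mathrm C(N)$. Let $V$ be a linear combination of $1$, $X$ and $Y$. Put $g(t)=(\dd/\dd t)\,\E[V\one_{(0,t]}]$ and
\[
V^\sharp=Vw(U)+\int_0^1\big(\one\{U\le t\}-t\big)g(t)\,\dd w(t).
\]
Then $N(V^\sharp)<\infty$, $\E[V^\sharp]=\E[Vw(U)]$, and
\[
r_n\big(T_n(V)-\E[Vw(U)]\big)=\G_n[V^\sharp]+o_{\PP}(1).
\]
\end{theorem}

\begin{proof}
By rescaling we may assume $|V|\le S$, so that $|g|\le m$. Altering $w$ at finitely many points changes $T_n(V)$ by at most $c\max_k|V_k|/n$. This is $o_{\PP}(n^{-1/2})$ by the union bound, since $\E[V^2]<\infty$. We may thus take $w$ to be left-continuous.

We write $w$ as a mixture of indicators, a device familiar from the theory of rank statistics (H\'ajek, 1968; Hoeffding, 1973). For $t<1/2$, let $J_t=(0,t]$ and $s(t)=-1$. For $t\ge1/2$, let $J_t=(t,1)$ and $s(t)=1$. Then $|J_t|=\tau(t)$ and
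\begin{equation}\label{mix}
w(u)=w(1/2)+\int_0^1s(t)\,\one\{u\in J_t\}\,\dd w(t).
\end{equation}
We have $N(V\one_{J_t})\le m(t)\varphi(\tau(t))$ and $N(\one_{(0,t]}-t)\le2\varphi(\tau(t))$. By Minkowski's inequality and item (i), the integral in $V^\sharp$ converges absolutely almost surely, and both terms of $V^\sharp$ have finite norm. The second term has mean zero by Fubini's theorem.

Let
\begin{align*}
C_n(t)&=\frac1n\sum_{k=1}^nV_{[k:n]}\,\one\Big\{\frac k{n+1}\in J_t\Big\},\\
R_n(t)&=r_n\big(C_n(t)-\E_n[V\one_{J_t}]\big)+g(t)\,\G_n[\one_{J_t}].
\end{align*}
Insert \eqref{mix} into $T_n(V)$ and into $\E_n[Vw(U)]$, and use the identity $-s(t)\G_n[\one_{J_t}]=\G_n[\one_{(0,t]}]$. This gives
\[
r_n\big(T_n(V)-\E[Vw(U)]\big)=\G_n[V^\sharp]+\int_0^1s(t)R_n(t)\,\dd w(t).
\]

Call $t$ \emph{regular} if $m(t)<\infty$ and $g(t)$ exists. By (i) and (ii), $|\dd w|$-almost every $t$ is regular. Fix $\varepsilon>0$, and take $\Omega_n$ and $\rho_n(t)$ from Lemma~\ref{l3} below. By that lemma, $\E[\rho_n(t)]$ is bounded uniformly over regular $t$ and large $n$. For a fixed regular $t$, bound \eqref{middle} applies eventually, so the variables $\rho_n(t)$ are uniformly integrable. They tend to $0$ in probability by Lemma~\ref{l2}, and thus $\E[\rho_n(t)]\to0$. Item (i) and dominated convergence now give
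\[
\E\Big[\one\{\Omega_n\}\int_0^1|R_n(t)|\,|\dd w|(t)\Big]
=\int_0^1\E[\rho_n(t)]\,m(t)\varphi(\tau(t))\,|\dd w|(t)\to0 .
\]
Since $\PP(\Omega_n)\ge1-3\varepsilon$ and $\varepsilon$ is arbitrary, Theorem~\ref{t4} follows.
\end{proof}

We now deduce \eqref{expansion} from $\mathrm W(N)$ and $\mathrm C(N)$. Sample covariances are unaffected by additive constants, and so
\begin{align*}
\widehat\beta_{G,n}-\beta_G&=\frac{T_n(e_G)-\E_n[e_G]\,T_n(1)}{T_n(Y)-\E_n[Y]\,T_n(1)},\\
\widehat\beta_n-\beta&=\frac{\E_n[e\eta]-\E_n[e]\,\E_n[\eta]}{\E_n[\eta^2]-(\E_n[\eta])^2}.
\end{align*}
By Theorem~\ref{t4} and the law of large numbers, $T_n(1)\to z_0$ and the denominators converge in probability to $B$ and $D$. The variables $e_G$, $e_Gw(U)$, $e$, $\eta$ and $e\eta$ are centered and have finite norms. Hence
\[
r_n(\widehat\Delta_n-\Delta)=\frac{\G_n[e_G^\sharp-z_0e_G]}{B}-\frac{\G_n[e\eta]}{D}+o_{\PP}(1)=\G_n[\psi]+o_{\PP}(1),
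\]
with $N(\psi)<\infty$ and $\E[\psi]=0$. In view of Lemma~\ref{l1}, this proves Theorem~\ref{t1}, once the two lemmas used above are established.

\subsubsection{Two auxiliary lemmas}

The case $t\ge1/2$ reduces to the lower tail when we replace $U$ by $1-U$ and reverse the order of the observations. Endpoints do not matter, since almost surely no $U_k$ equals a given number. In both proofs we may therefore assume that $t\le1/2$, $J_t=(0,t]$, and
\[
C_n(t)=\frac1n\sum_{k\le n\theta}V_{[k:n]},\qquad |\theta-t|\le\frac1n,\qquad\theta\le2t,
\]
where $n\theta$ is a non-random integer.

Write $F_n(u)=\E_n[\one\{U\le u\}]$. If $u\le v\le u'$ and $F_n(u)\le\theta\le F_n(u')$, then
\begin{equation}\label{sandwich}
\big|C_n(t)-\E_n[V\one_{(0,v]}]\big|\le\E_n\big[|V|\one_{(u,u']}\big].
\end{equation}
Indeed, both sums on the left include every observation with $U_k\le u$ and none with $U_k>u'$. This holds for any $V$ and any treatment of ties. The use of monotonicity in the first lemma is in the spirit of Ghosh (1971).

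\begin{lemma}\label{l2}
If $t$ is regular, then $R_n(t)\toP0$.
\end{lemma}

\begin{proof}
Put $V'=V-g(t)$, and define $C_n'$ as $C_n$ with $V'$ in place of $V$. Then
\[
R_n(t)=r_n\big(C_n'(t)-\E_n[V'\one_{(0,t]}]\big)+r_ng(t)(\theta-t),
\]
and the last term tends to $0$.

Fix $M\ge2$ and an integer $l\ge1$. For large $n$, the interval $I_n=[t-M/r_n,\,t+M/r_n]$ lies in $(0,1)$, and $\E[|V'|\one_{I_n}]\le4Mm(t)/r_n$. Since $U$ has no atoms, we can divide $I_n$ by non-random points $u_0\le\dots\le u_l$, with $u_0$ and $u_l$ its endpoints, so that
\[
r_n\E\big[|V'|\one_{(u_i,u_{i+1}]}\big]\le4Mm(t)/l,\qquad 0\le i<l .
\]
The function $u\mapsto\E[V'\one_{(0,u]}]$ has derivative zero at $t$, and so
\[
\max_i\ r_n\big|\E\big[V'(\one_{(0,u_i]}-\one_{(0,t]})\big]\big|\to0 .
\]
The finitely many variables inside the expectations in the last two displays have norms at most $N(V'\one_{I_n})\to0$. Replacing $\E$ by $\E_n$ in those displays therefore adds only $o_{\PP}(1)$.

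On the event $\{F_n(u_0)\le\theta\le F_n(u_l)\}$, some $i$ satisfies $F_n(u_i)\le\theta\le F_n(u_{i+1})$. Applying \eqref{sandwich} to $V'$ with $u=v=u_i$ and $u'=u_{i+1}$, we obtain on this event
\[
|R_n(t)|\le4Mm(t)/l+o_{\PP}(1).
\]
If the event fails, then $|\G_n[\one_{(0,u]}]|>M-r_n/n\ge M/2$ for $u=u_0$ or $u=u_l$. By $\mathrm W(N)$, this has probability at most $\varepsilon+8K/M^2$. To finish, choose $\varepsilon$ small, then $M$ large, and then $l$ large.
\end{proof}

The second lemma supplies the domination. Under dependence, $F_n(u)$ need not be comparable to $u$ even well above $u=1/n$, so the extreme levels require a separate argument.

\begin{lemma}\label{l3}
For every $\varepsilon>0$ there are a constant $c$, numbers $t_n\to0$, and events $\Omega_n$ with $\PP(\Omega_n)\ge1-3\varepsilon$ such that, for all large $n$ and all regular $t$, the variable
\[
\rho_n(t)=\frac{|R_n(t)|\,\one\{\Omega_n\}}{m(t)\varphi(\tau(t))}
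\]
satisfies
\begin{align}
\PP(\rho_n(t)>4x)&\le c/x^2\quad\text{for all }x\ge1, &&\text{if }\tau(t)\ge t_n,\label{middle}\\
\E[\rho_n(t)]&\le c, &&\text{if }\tau(t)<t_n.\label{extreme}
\end{align}
\end{lemma}

\begin{proof}
Take $K$ and $A_n$ from $\mathrm W(N)$, and fix $M\ge2$ with $8K/M^2\le\varepsilon$. By \eqref{concave}, the function $u/\varphi(u)$ is continuous, strictly increasing, and tends to $0$ at the origin. For large $n$ we can thus define $t_n\to0$ by
\[
r_nt_n=M\varphi(t_n).
\]
At the points $u_i=2^it_n\le1$, $i\ge0$, Condition $\mathrm W(N)$ and \eqref{concave} give
\[
\PP\big(A_n\cap\{F_n(u_i)<u_i/2\}\big)\le\frac{4K\varphi^2(u_i)}{r_n^2u_i^2}\le\frac{4K}{2^iM^2}.
\]
These probabilities add up to at most $\varepsilon$. Let $\Omega_n$ be $A_n$ with these events, and their counterparts for $1-U$, removed. On $\Omega_n$ we have $F_n(u)\ge u/4$ for all $u\in[t_n,1]$. Since $\theta\le2t$ and $F_n=1$ on $[1,\infty)$, it follows that
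\begin{equation}\label{confine}
F_n\big(8\max\{t,t_n\}\big)\ge\theta\quad\text{on }\Omega_n .
\end{equation}

\emph{The case $t\ge t_n$.} For $x\ge1$, put
\[
\delta=x\varphi(t)/r_n,\qquad u=\max\{t-\delta,0\},\qquad u'=\min\{t+\delta,8t,1\}.
\]
From $\varphi^2(t_n)\ge t_n=M\varphi(t_n)/r_n$ we get $\varphi(t)\ge M/r_n$. Hence $\delta\ge2/n$ and $|\theta-t|\le\delta/2$.

The inequality $F_n(u)>\theta$ requires $u=t-\delta$, and then $\G_n[\one_{(0,u]}]>x\varphi(t)/2$. On $\Omega_n$, the inequality $F_n(u')<\theta$ requires $u'=t+\delta$ by \eqref{confine}, and then $\G_n[\one_{(0,u']}]<-x\varphi(t)/2$. We have $\varphi(u)\le\varphi(t)$ and $\varphi^2(u')\le8\varphi^2(t)$. Hence the part of $\Omega_n$ on which either inequality holds has probability at most $36K/x^2$. On the rest of $\Omega_n$, bound \eqref{sandwich} with $v=t$ gives
\[
|R_n(t)|\le r_n\E[S\one_{(u,u']}]+\big|\G_n[S\one_{(u,u']}]\big|+m(t)\big|\G_n[\one_{(0,t]}]\big| .
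\]
The first term is at most $2x\,m(t)\varphi(t)$. Furthermore,
\[
N(S\one_{(u,u']})\le N(S\one_{(0,u']})\le\sqrt8\,m(t)\varphi(t).
\]
By $\mathrm W(N)$, the second and third terms exceed $x\,m(t)\varphi(t)$ on parts of $\Omega_n$ of probability at most $8K/x^2$ and $K/x^2$, respectively. This proves \eqref{middle} with the constant $45K$.

\emph{The case $t<t_n$.} Let $n$ be so large that $8t_n<1$, and put $Z=S\one_{(0,8t_n]}$. Then $N(Z)\le3m(t)\varphi(t_n)$. By \eqref{confine}, on $\Omega_n$ all the observations entering $C_n(t)$ have $U_k\le8t_n$. With $\lambda=Q_Z(t)$, we therefore have on $\Omega_n$
\[
|C_n(t)|\le\theta\lambda+\E_n[(Z-\lambda)_+].
\]
Now $t\lambda+\E[(Z-\lambda)_+]=\int_0^tQ_Z$ and $\theta\le2t$. Using \eqref{rearr}, the definition of $t_n$, and \eqref{concave}, in this order, we obtain
\begin{align*}
r_n\E\big[|C_n(t)|\one\{\Omega_n\}\big]
&\le\frac{2r_nt\,N(Z)}{\varphi(t)}\\
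&\le6Mm(t)\,\frac{\varphi^2(t_n)}{t_n}\,\frac t{\varphi(t)}
\le6Mm(t)\varphi(t).
\end{align*}
The other two terms of $R_n(t)$ have absolute first moments adding up to at most $3r_nt\,m(t)$. Since $r_nt\le M\varphi(t)$ for $t<t_n$, bound \eqref{extreme} holds with the constant $9M$.
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

The measure $|\dd w|$ consists of $|w'(t)|\,\dd t$ and finitely many atoms. Item (ii) holds Lebesgue-almost everywhere by Lebesgue's differentiation theorem, and at the atoms by continuity.

Let $\mu(u)=\E[S\mid U=u]$, and let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L_p(0,1)$. Every interval $J$ in the definition of $m(t)$ has length at least $\tau(t)$, so
\[
m(t)\varphi(\tau(t))\le\mathcal M\mu(t)+N(S).
\]
The right-hand side is Lebesgue integrable and is finite at the atoms. This proves case (a) and disposes of the atoms in case (b).

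In case (b), we have $\gamma<1/p$ because $S\ge1$, and $\mu_0=\mu\tau^{-\gamma}$ belongs to $L_p(0,1)$. Let $I\ni t$. If $|I|\ge\tau(t)$, then $\tau\le2|I|$ on $I$, and so $\|S\one_I\|_p\le c|I|^\gamma$. Both ratios in the definition of $m(t)$ are then at most $c|I|^{\gamma-1/p}\le c\,\tau(t)^{\gamma-1/p}$. If $|I|<\tau(t)$, then $\tau\le2\tau(t)$ on $I$, and so $\E[S\one_I]/|I|\le c\,\tau(t)^\gamma\mathcal M\mu_0(t)$. With $\delta=\gamma-b/2>0$, we conclude that
\[
m\,\tau^{1/p}|w'|\le c\,\tau^{\delta-1}+c\,\tau^{\delta-1+1/p}\mathcal M\mu_0 .
\]
The first term is integrable, and so is the second by H\"older's inequality.
\hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}

We use two published results. The covariance inequality of Rio (1993) states that $|\Cov[V_0,V_k]|\le2\int_0^{2\alpha(k)}Q_V^2$ for $k\ge1$, and this is at most $4\int_0^{\alpha(k)}Q_V^2$. The theorem of Doukhan et al.\ (1994) states that, for a centered $V$ satisfying \eqref{dmr}, the sum $n^{-1/2}\sum_{k=1}^nV_k$ converges in law to the centered normal distribution with the variance $\sum_{k\in\mathbb Z}\E[V_0V_k]$. This series converges absolutely and is also the limit of the variances of the normalized sums.

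The left-hand side of \eqref{dmr} equals $\int_0^1\Lambda Q_V^2$, where $\Lambda(u)=\sum_{k\ge0}\one\{u<\alpha(k)\}$. In case (b), this is a constant multiple of $N_\alpha^2(V)$. In case (a), put $q=p/(p-2)$. Then $\int_0^1\Lambda^q\le q\sum_k(k+1)^{q-1}\alpha(k)<\infty$, and H\"older's inequality gives $\int_0^1\Lambda Q_V^2\le c\|V\|_p^2$. In both cases, with $N$ the relevant norm,
\begin{equation}\label{variance}
n\,\Var\big[\E_n[V]\big]\le c\,N^2(V)\quad\text{for all $n$ and $V$}.
\end{equation}
Thus $\mathrm W(N)$ holds with $r_n=n^{1/2}$. By Section~\ref{linear}, expansion \eqref{expansion} holds and $\psi$ satisfies \eqref{dmr}. Asymptotic normality follows.

For the bootstrap, we regard the resample, unconditionally, as another dependent array. Its row length is $n'=jl\sim n$, and each of its pairs has the law of $(X,Y)$. For a centered $V$, let $W_i$ be $l^{-1/2}$ times the sum of $V$ over the $i$th block, and let $W_1^*,\dots,W_j^*$ be the resampled values. Conditioning on the data and using \eqref{variance}, we get
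\[
\E\Big[\Big(j^{-1/2}\sum_iW_i^*\Big)^2\Big]\le\E[W_1^2]+j\,\E\big[\overline W^{\,2}\big]\le c\,N^2(V).
\]
So the resample satisfies $\mathrm W(N)$ with the normalization $(n')^{1/2}$. Section~\ref{linear} uses $n$ only as the row length and permits ties, so \eqref{expansion} holds for $\widehat\Delta_n^*$.

From now on take $V=\psi$. By \eqref{variance}, the difference $n^{1/2}\E_n[\psi]-j^{1/2}\overline W$ has $L_2$-norm $O((l/n)^{1/2})$. Subtracting the two expansions gives
\begin{equation}\label{boot}
n^{1/2}(\widehat\Delta_n^*-\widehat\Delta_n)=j^{-1/2}\sum_{i=1}^j(W_i^*-\overline W)+o_{\PP}(1).
\end{equation}
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

What remains is the bootstrap of a mean, for which the argument is known (cf.\ Radulovi\'c, 1996). We have $W_1\tolaw\mathcal N(0,\sigma^2)$ and $\E[W_1^2]\to\sigma^2$, so the variables $W_1^2$ are uniformly integrable. For bounded continuous $f$, the variance of $j^{-1}\sum_if(W_i)$ is at most $c(1/j+\alpha(l))\to0$. Hence the empirical law of $W_1,\dots,W_j$ converges weakly to $\mathcal N(0,\sigma^2)$ in probability. By truncation, its second moment converges to $\sigma^2$ in probability.

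Every subsequence has a further subsequence along which both convergences hold almost surely. Along it, the square function is uniformly integrable under the empirical laws. Lindeberg's theorem then gives the conditional limit $\mathcal N(0,\sigma^2)$ for the sum in \eqref{boot}.
\hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

The function $f$ exists because $\kappa$ is almost surely equal to a non-zero integrable function of $U$.

\emph{Part (a).} Passing from $(0,Y)$ to $(\xi f(U),Y)$ increases $m$ by at most $\|\xi\|_p\max|f|$. Since $m\ge1$, item (i) is preserved. We have $\E[X\mid Y]=0$, which gives (ii), $\Delta=0$, and $e=X$. Item (iii) follows from the independence of $\xi$ and $Y$.

Let $\overline w=T_n(1)$, $B_n=T_n(Y)-\overline Y\,\overline w$, and $D_n=n^{-1}\sum_k(Y_k-\overline Y)^2$. Then
\[
\widehat\Delta_n=\frac1n\sum_{k=1}^nd_k\,\xi_{[k:n]},\qquad
d_k=f(U_{[k:n]})\Big(\frac{w_{k,n}-\overline w}{B_n}-\frac{Y_{[k:n]}-\overline Y}{D_n}\Big).
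\]
Condition on the $\xi_k$ and on the order statistics of the $Y_k$. The $d_k$ are then fixed, and $(\xi_{[k:n]})$ is a uniformly random permutation of $(\xi_k)$. So $\widehat\Delta_n$ has conditional mean $\overline d\,\overline\xi$ and conditional variance at most
\[
\frac1{n-1}\Big(\frac1n\sum_kd_k^2\Big)\Big(\frac1n\sum_k\xi_k^2\Big).
\]
Now $\overline d$ is the estimator computed from the independent pairs $(f(U_k),Y_k)$, which satisfy (i) and (ii). Theorem~\ref{t4} and the law of large numbers give $B_n\toP B$, $D_n\toP D$, and $\overline d\toP\E[f(U)\kappa]=1$. By \eqref{mix}, Minkowski's inequality and item (i),
\[
\Big(\frac1n\sum_kw_{k,n}^2\Big)^{1/2}\le c+\int_0^1\big(2\tau(t)\big)^{1/2}\,|\dd w|(t)<\infty .
\]
Hence the conditional variance is $O_{\PP}(1/n)$, and part (a) follows.

\emph{Part (b).} We construct a suitable stationary sequence $(\xi_k)$ and apply part (a). Counterexamples of this kind for sample means are known (Doukhan et al., 1994; Bradley, 1997); we give a short one for completeness.

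Let $q=p/(p-2)$ and $\pi_j=a_{2^j}-a_{2^{j+1}}$ for $j\ge0$. By condensation, $\sum_j2^{jq}a_{2^j}=\infty$. Since $a_{2^j}=\sum_{i\ge j}\pi_i$, it follows that $\sum_j2^{jq}\pi_j=\infty$. The exponents $q$ and $p/2$ are conjugate, so the converse of H\"older's inequality provides $h_j\ge0$ with
\[
\sum_jh_j^p\pi_j<\infty,\qquad\sum_j2^jh_j^2\pi_j=\infty .
\]
Let $\chi_{j,i}$, $j\ge0$, $i\in\mathbb Z$, be independent and symmetric, with values in $\{-1,0,1\}$ and $\PP(\chi_{j,i}\ne0)=2^{-j}\pi_j$. Put
\[
\xi_k=\sum_{j\ge0}h_j\sum_{k-2^j<i\le k}\chi_{j,i}.
\]
Since $\sum\pi_j<\infty$, almost surely only finitely many terms are non-zero. The sequence is strictly stationary and symmetric. Rosenthal's inequality gives
\[
\E[|\xi_0|^p]\le c\sum_jh_j^p\pi_j+c\Big(\sum_jh_j^2\pi_j\Big)^{p/2}<\infty .
\]
Define $(X_k,Y_k)$, $k\in\mathbb Z$, as in part (a).

The observations at the times $\le0$ and those at the times $\ge k$ share only the variables $\chi_{j,i}$ with $k-2^j<i\le0$. Setting these variables to zero in the later observations makes them independent of the earlier ones. It changes them with probability at most $\sum_{2^j>k}\pi_j\le a_k$. Hence $\alpha(k)\le a_k$.

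Finally, let $\xi_k^{(J)}$ be the part of $\xi_k$ with $j\le J$. It is a finite moving average, so $n^{-1/2}\sum_{k=1}^n\xi_k^{(J)}$ converges in law to $\mathcal N(0,s_J^2)$, where $s_J^2=\sum_{j\le J}2^jh_j^2\pi_j$. The sequence $(\xi_k-\xi_k^{(J)})$ is independent of $(\xi_k^{(J)})$. Conditioning on it, we get, for every $x>0$ and all large $J$,
\[
\limsup_{n\to\infty}\PP\big(n^{1/2}|\overline\xi|\le x\big)\le x/s_J .
\]
Letting $J\to\infty$ shows that $n^{1/2}|\overline\xi|\toP\infty$, and part (a) completes the proof.
\hfill$\Box$

\section{Summary}
\label{s4}

We have shown that the empirical difference of the two betas behaves like a sample mean under any sampling scheme in which the normalized means of $p$-integrable functions are bounded in probability. Independent data, strongly mixing series, Gaussian-driven long memory, and bootstrap resamples all follow from this one expansion. Under Condition $\mathrm C(L_p)$ with $p>2$, a mixing rate $(a_k)$ guarantees asymptotic normality at the rate $n^{1/2}$ if and only if $\sum k^{2/(p-2)}a_k<\infty$. In that case the block bootstrap supplies critical values whenever the limit is non-degenerate.

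\section*{References}
\def\hang{\hangindent=\parindent\noindent}

\hang
arXiv:2612.26461 (2026). The empirical process of strongly mixing data. Preprint.

\hang
Beutner, E. and Z\"ahle, H. (2010). A modified functional delta method and its application to the estimation of risk functionals. Journal of Multivariate Analysis, 101, 2452--2463.

\hang
Bhattacharya, P.K. (1974). Convergence of sample paths of normalized sums of induced order statistics. Annals of Statistics, 2, 1034--1039.

\hang
Bradley, R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. Journal of Theoretical Probability, 10, 507--555.

\hang
Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. Annals of Statistics, 14, 1171--1179.

\hang
Chu, B.M., Huynh, K.P. and Jacho-Ch\'avez, D.T. (2013). Functionals of order statistics and their multivariate concomitants with application to semiparametric estimation by nearest neighbours. Sankhy\=a B, 75, 238--292.

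\hang
Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 30, 63--82.

\hang
Furman, E. and Zitikis, R. (2017). Beyond the Pearson correlation: heavy-tailed risks, weighted Gini correlations, and a Gini-type weighted insurance pricing model. ASTIN Bulletin, 47, 919--942.

\hang
Garc\'ia-Cuerva, J. and Rubio de Francia, J.L. (1985). Weighted Norm Inequalities and Related Topics. North-Holland, Amsterdam.

\hang
Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. Annals of Mathematical Statistics, 42, 1957--1961.

\hang
Gribkova, N., Su, J. and Zitikis, R. (2022). Inference for the tail conditional allocation: large sample properties, insurance risk assessment, and compound sums of concomitants. Insurance: Mathematics and Economics, 107, 199--222.

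\hang
Gribkova, N., Wang, M. and Zitikis, R. (2025). Fundamentals of non-parametric statistical inference for integrated quantiles. arXiv:2501.17722.

\hang
Gribkova, N. and Zitikis, R. (2017). Statistical foundations for assessing the difference between the classical and weighted-Gini betas. arXiv:1706.05510.

\hang
Gribkova, N. and Zitikis, R. (2019). Weighted allocations, their concomitant-based estimators, and asymptotics. Annals of the Institute of Statistical Mathematics, 71, 811--835. arXiv:1710.03305.

\hang
H\'ajek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. Annals of Mathematical Statistics, 39, 325--346.

\hang
Hoeffding, W. (1973). On the centering of a simple linear rank statistic. Annals of Statistics, 1, 54--66.

\hang
Mehra, K.L. and Rao, M.S. (1975). On functions of order statistics for mixing processes. Annals of Statistics, 3, 874--883.

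\hang
Nikishin, E.M. (1970). Resonance theorems and superlinear operators. Russian Mathematical Surveys, 25(6), 125--187.

\hang
Radulovi\'c, D. (1996). The bootstrap of the mean for strong mixing sequences under minimal conditions. Statistics and Probability Letters, 28, 65--72.

\hang
Rio, E. (1993). Covariance inequalities for strongly mixing processes. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 29, 587--597.

\hang
Shorack, G.R. (1972). Functions of order statistics. Annals of Mathematical Statistics, 43, 412--427.

\hang
Yang, S.S. (1981). Linear combinations of concomitants of order statistics with application to testing and estimation. Annals of the Institute of Statistical Mathematics, 33, 463--470.

\end{document}
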